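\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FB}{\mathcal{F}_B}
\newcommand{\MW}{\mathrm{MWISE}}
\newcommand{\eps}{\varepsilon}

\title{A sharp logarithmic loss in the weighted risk of kernel density estimators under missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: At a fixed smooth density $f$, the $f$-weighted integrated risk of optimally tuned recursive and Horvitz--Thompson kernel estimators is of order $n^{-4/5}$, and it depends on the smoothness of $f$ only through $I_2=\int f(f'')^2$. We study this risk uniformly over densities with $I_2$ bounded above and $\int f^2$ bounded below. The propensity score is known, continuous and bounded away from zero. We prove a sharp inequality which shows that the worst weighted squared bias is of order $h^4\log(1/h)$ rather than $h^4$. Among the weights $f^a$, $a\ge0$, this happens only for $a=1$. On all sufficiently large classes, the minimax risk of linear estimators is consequently of order $(\log n)^{1/5}n^{-4/5}$. For symmetric nonnegative kernels we find the best leading constant, and no deterministic stepsizes and bandwidths improve it, even if they are chosen with knowledge of $f$. A data-driven nonlinear estimator removes the logarithm and attains Pinsker's constant, which is the best possible.

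\medskip
\noindent 2020 \textit{Mathematics Subject Classification}: Primary 62G07, 62C20; Secondary 62L20, 26D10.

\noindent\textit{Key words and phrases}: Density estimation; stochastic approximation; missing data; weighted risk; minimax lower bound.

\section{Introduction}

Kernel density estimators go back to \citet{Ros56} and \citet{Par62}, and their recursive version to \citet{Wol69}. \citet{Mok09} embedded the latter in a family of stochastic approximation algorithms, for which \citet{Sla14} developed a plug-in bandwidth. When observations are missing, each observed value can be weighted by the inverse of its propensity score, following \citet{Hor52}. This was done by \citet{Dub09} for the nonrecursive estimator and by \citet{Sla16} for the recursive one.

The global results of \citet{Sla16} concern the mean weighted integrated squared error
\[
\MW_f[\widehat f]=\E_f\int(\widehat f-f)^2f .
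\]
For a fixed smooth density and a constant propensity score $p$, the best tuning gives
\begin{equation}\label{eq:formula}
\MW_f\sim c\,I_1^{4/5}I_2^{1/5}(np)^{-4/5},\qquad I_1=\int f^2,\qquad I_2=\int f(f'')^2,
\end{equation}
where $c$ depends on the kernel and on which of the two estimators is used. The bandwidth selector of that paper rests on \eqref{eq:formula}, so its target depends on $f$ only through $I_1$ and $I_2$. We ask how far \eqref{eq:formula} can be improved as a guarantee for all densities with given bounds on these functionals.

For the unweighted risk the corresponding question has a classical answer. The squared bias is at most a constant times $h^4\int(f'')^2$ for every $f$ and $h$; see \citet{Tsy09}, and \citet{Hjo26} and \citet{Kab26} for related bounds and expansions. Linear estimators are asymptotically minimax, constant included \citep{Pin80,Efr82,Gol92}, and \citet{Efr04} obtained the sharp constant for biased data. A gap between linear and nonlinear estimators is known when smoothness is measured in a weaker norm than the loss \citep{Don96}. In \eqref{eq:formula} both are measured in $L^2(f)$, so one might expect the classical answer to carry over.

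It does not. With a known propensity score bounded away from zero, we prove the following.
\begin{enumerate}
\item The weighted squared bias is at most $(9\kappa+o(1))I_2h^4\log(1/h)$, where $\kappa$ is an explicit functional of the kernel. Neither the logarithm nor the constant can be improved (Theorem~\ref{th:bias}). No other nonnegative power of $f$, used as a weight, produces a logarithm (Proposition~\ref{pr:powers}).
\item Kernel estimators with deterministic tuning, recursive or not, lose a factor $(\log n)^{1/5}$ in the worst case, and we find the best constant (Theorem~\ref{th:kernel}). All linear estimators suffer a loss of this order (Theorem~\ref{th:linear}).
\item Formula \eqref{eq:formula} holds as a uniform upper bound for a nonlinear estimator, with $c=5^{1/5}(2/(3\pi))^{4/5}$. No estimator achieves a smaller constant on all our classes (Theorem~\ref{th:pinsker}).
\end{enumerate}
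These statements concern uniformity. They do not contradict \eqref{eq:formula} at a fixed density with bounded second derivative.

The loss comes from corners at the zeros of $f$. The effect of corners on the unweighted risk was studied by \citet{Van85} and \citet{Cli91}. The new point here is that a smooth density can imitate an arbitrarily steep corner while $I_2$ stays bounded. Our extremal densities adapt the logarithmic profiles of \citet{Mos71}. The closest inequalities we know are the nonlinear Gagliardo--Nirenberg inequalities of \citet{Kal12}, whose power-weight form degenerates exactly at the weight considered here. Adaptation to regions of low density was studied, for pointwise risk, by \citet{Pat16}.

Section~\ref{sec:est} defines the estimators and Section~\ref{sec:main} states the results. Section~\ref{sec:app} specializes them to the normal kernel and the Weibull density, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:A} contains the proofs for linear estimators and Appendix~\ref{app:B} those for nonlinear ones.

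\section{The estimators}\label{sec:est}

Let $(T_i,\delta_i)$, $1\le i\le n$, be independent and identically distributed. The variable $T_i$ has density $f$, and $\delta_i\in\{0,1\}$ satisfies $\mathbb P(\delta_i=1\mid T_i)=p(T_i)$. We observe $\delta_i$ and $X_i=\delta_iT_i$. Write $K_h=h^{-1}K(\cdot/h)$. The recursive estimator of \citet{Sla16} starts from $f_0=0$ and is updated by
\begin{equation}\label{eq:rec}
f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_n\frac{\delta_n}{p(X_n)}K_{h_n}(x-X_n).
\end{equation}
For any stepsizes $\gamma_k\in[0,1]$, it belongs to the class $\mathcal K_n$ of estimators
\begin{equation}\label{eq:Kn}
\widehat f(x)=\sum_{k=1}^nw_k\frac{\delta_k}{p(X_k)}K_{h_k}(x-X_k),\qquad w_k\ge0,\quad\sum_kw_k\le1,\quad h_k>0,
\end{equation}
where the $w_k$ and $h_k$ are deterministic. The Horvitz--Thompson estimator is the case $w_k=1/n$, $h_k=h$. We impose no regular variation on the weights or the bandwidths.

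The class $\mathcal K_n$ is contained in the class $\mathcal L_n$ of linear estimators
\[
\widehat f(x)=\sum_{k=1}^nL_k(x,X_k,\delta_k),
\]
where the $L_k$ are arbitrary deterministic measurable functions. This larger class allows higher-order kernels, location-dependent bandwidths and orthogonal series.

\section{Assumptions and main results}\label{sec:main}

We use the following assumptions.
\begin{description}
\item[(A1)] $K$ is a bounded symmetric probability density with finite variance.
\item[(A2)] $p$ is known and continuous, and $\inf p>0$.
\item[(A3)] $f$ is a continuously differentiable density, $f'$ is locally absolutely continuous, and $I_2<\infty$.
\end{description}
Every density with a bounded second derivative satisfies (A3). Let $Z$ have density $K$, and set
\begin{gather*}
R(K)=\int K^2,\qquad\mu_2=\E Z^2,\qquad\Phi(u,h)=\E(hZ-|u|)_+,\qquad\kappa=\int_0^\infty u\,\Phi(u,1)^2du,\\
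J=\int\frac{f^2}{p},\qquad r_n(f)=J^{4/5}I_2^{1/5}n^{-4/5}.
\end{gather*}
Under (A1), $0<\kappa<\infty$. For constant $p$, the right side of \eqref{eq:formula} is $c\,r_n(f)$. Uniform statements refer to the classes
\[
\FB=\{f\text{ satisfying (A3)}:\ I_1\ge1/B,\ I_2\le B\}.
\]
Lemma~\ref{le:slope} below implies that $J$ and $I_2$ are bounded above and away from zero on $\FB$. Hence $r_n(f)\asymp n^{-4/5}$ uniformly on $\FB$.

Our first result gives the largest possible weighted bias.

\begin{theor}[Weighted bias]\label{th:bias}
Let (A1) hold and let $\eps>0$.
\begin{enumerate}
\item There is $C_\eps$, depending only on $\eps$ and $K$, such that for all $f$ satisfying (A3) and all $h>0$,
\[
\int f\,(K_h*f-f)^2\le I_2h^4\Big\{(9\kappa+\eps)\log_+\frac1{hI_2^{1/6}}+C_\eps\Big\}.
\]
\item There is $B$ such that, for every small $h$, some compactly supported $C^\infty$ density $f\in\FB$ satisfies
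\[
\int f\,(K_h*f-f)^2\ge(9\kappa-\eps)I_2h^4\log(1/h).
\]
\end{enumerate}
\end{theor}

The logarithm has a simple origin. On an interval where $f$ is strictly monotone, regard $v=|f'|^{3/2}$ as a function of $y=f$. Then
\[
\int f(f'')^2dx=\frac49\int\Big(\frac{dv}{dy}\Big)^2y\,dy .
\]
This is a radial Dirichlet integral in the plane, and such an integral just fails to bound $v(0)$. With the weight $f^a$ the dimension would be $a+1$, and the failure disappears.

\begin{prop}[Other powers of $f$]\label{pr:powers}
Let (A1) hold, and let $a\ge0$, $a\ne1$. There is $C_a$ such that, for all nonnegative $f\in C_c^\infty(\R)$ and all $h>0$,
\[
\int f^a(K_h*f-f)^2\le C_a\mu_2^2h^4\int f^a(f'')^2 .
\]
\end{prop}

\subsection{Kernel and linear estimators}

The infimum in the next theorem is taken with $f$ fixed, so the weights and bandwidths may depend on the true density.

\begin{theor}[Kernel estimators]\label{th:kernel}
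Let (A1) and (A2) hold, and set
\[
C_K=\frac54\Big(\frac{36\kappa}{5}\Big)^{1/5}R(K)^{4/5}.
\]
\begin{enumerate}
\item The Horvitz--Thompson estimator with $h=\{5R(K)J/(36\kappa I_2\,n\log n)\}^{1/5}$ satisfies, uniformly on every $\FB$,
\[
\MW_f\le(C_K+o(1))(\log n)^{1/5}r_n(f).
\]
\item For every $\eps>0$ there is $B$ such that, for every large $n$, some compactly supported $C^\infty$ density $f\in\FB$ satisfies
\[
\inf_{\widehat f\in\mathcal K_n}\MW_f[\widehat f]\ge(C_K-\eps)(\log n)^{1/5}r_n(f).
\]
\item There is a single $C^\infty$ density satisfying (A3) for which
\[
\limsup_{n\to\infty}\ n^{4/5}\inf_{\widehat f\in\mathcal K_n}\MW_f[\widehat f]=\infty .
\]
\end{enumerate}
\end{theor}

Thus the factor $\mu_2^2$ in the usual expansion is replaced by $\frac{36}5\kappa\log n$, and the extra freedom of the recursion gains nothing in the worst case. The optimal tuning of \citet[Corollary 2]{Sla16}, written with $J$ in place of $I_1/p$, is
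\begin{equation}\label{eq:tuning}
\gamma_k=\frac1k,\qquad h_k=\Big\{\frac3{10}\,\frac{J}{I_2}\,\frac{R(K)}{\mu_2^2}\Big\}^{1/5}k^{-1/5}.
\end{equation}
It loses a full logarithm.

\begin{coro}\label{co:tuning}
Let (A1) and (A2) hold and let $B$ be large enough. The estimator \eqref{eq:rec} with the tuning \eqref{eq:tuning} satisfies $\sup_{f\in\FB}\MW_f[f_n]\asymp n^{-4/5}\log n$.
\end{coro}

No change of kernel or linear smoother restores the rate $n^{-4/5}$.

\begin{theor}[Linear estimators]\label{th:linear}
Let (A2) hold and let $B$ be large enough. Then
\[
\inf_{\widehat f\in\mathcal L_n}\ \sup_{f\in\FB}\MW_f[\widehat f]\asymp(\log n)^{1/5}n^{-4/5}.
\]
\end{theor}

\subsection{Nonlinear estimators}

The logarithm can be removed by using a smaller bandwidth where the estimated density is small. Let
\[
C_{\rm P}=5^{1/5}\Big(\frac2{3\pi}\Big)^{4/5}
\]
be Pinsker's constant for two derivatives.

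\begin{theor}[The best uniform constant]\label{th:pinsker}
Let (A2) hold.
\begin{enumerate}
\item There is an estimator $f_n^*$, depending only on the data and on $p$, such that $\MW_f[f_n^*]\le(C_{\rm P}+o(1))\,r_n(f)$ uniformly on every $\FB$.
\item With the infimum taken over all estimators,
\[
\lim_{B\to\infty}\ \liminf_{n\to\infty}\ \inf_{\widehat f}\ \sup_{f\in\FB}\frac{\MW_f[\widehat f]}{r_n(f)}=C_{\rm P}.
\]
\end{enumerate}
\end{theor}

The estimator $f_n^*$ is constructed in Appendix~\ref{app:B} and is not recursive. However, two recursions run in parallel are enough to make the constant of \citet{Sla16} uniformly valid.

\begin{prop}[A recursive correction]\label{pr:rec}
Let (A1) and (A2) hold, with $K$ compactly supported. Let $f_n^{(1)}$ be \eqref{eq:rec} with the tuning \eqref{eq:tuning}. Let $f_n^{(2)}$ be \eqref{eq:rec} with $\gamma_k=1/k$ and bandwidths $k^{-1/5}/\log(k+1)$. Define $f_n^\circ(x)=f_n^{(1)}(x)$ if $f_n^{(2)}(x)>(\log n)^{-2}$, and $f_n^\circ(x)=f_n^{(2)}(x)$ otherwise. Then, uniformly on every $\FB$,
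\[
\MW_f[f_n^\circ]\le\Big\{\frac54\,2^{-4/5}\Big(\frac53\Big)^{6/5}R(K)^{4/5}\mu_2^{2/5}+o(1)\Big\}r_n(f).
\]
\end{prop}

\section{Applications}\label{sec:app}

\paragraph{The normal kernel.}
For $0<a\le b$ we have $\int_0^au(a-u)(b-u)du=a^3b/6-a^4/12$. Integrating over two independent normal variables in polar coordinates gives
\[
\kappa=\frac8\pi\int_0^{\pi/4}\Big(\frac{\sin^3t\cos t}6-\frac{\sin^4t}{12}\Big)dt=\frac{4-\pi}{16\pi}.
\]
The leading terms of $\MW_f/r_n(f)$ are then as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Recursion with the tuning \eqref{eq:tuning}, fixed smooth $f$&$0.482$\\
Horvitz--Thompson estimator, fixed smooth $f$&$0.454$\\
Best estimator in $\mathcal K_n$, worst case as $B\to\infty$&$0.299\,(\log n)^{1/5}$\\
Best of all estimators, worst case as $B\to\infty$&$0.399$\\
\hline
\end{tabular}
\end{center}
As a uniform guarantee, the constant $0.482$ can therefore be lowered by about $17\%$ and no more. The logarithmic factor grows slowly, and we make no claim about its effect in small samples.

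\paragraph{The Weibull density.}
One of the test densities of \citet{Sla16} is $2xe^{-x^2}$, $x>0$. It behaves like $2x_+$ at the origin, so it does not satisfy (A3), but it shows why the weight $f$ is critical. For $V(x)=sx_+$,
\[
\int V(K_h*V-V)^2=s^3\kappa h^4,\qquad\text{while}\qquad\int_{V>0}V(V'')^2=0 .
\]
A corner at a zero thus contributes to the weighted bias at the same order $h^4$ as the smooth part of a density, and $I_2$ does not record it. The extremal densities of Appendix~\ref{app:extremal} are smooth, have bounded $I_2$, and imitate a corner with $s^3\asymp\log(1/h)$.

\section{Conclusion}\label{sec:conc}

With a known propensity score bounded away from zero, $I_1^{4/5}I_2^{1/5}(np)^{-4/5}$ is the right uniform scale for the weighted risk, and its best constant is Pinsker's. Linear estimators miss this scale by a factor $(\log n)^{1/5}$, and a switch between two bandwidths removes the loss. The lower bounds of Theorems~\ref{th:kernel} and~\ref{th:linear} are proved for deterministic tuning. We have not extended them to random plug-in bandwidths, and we have not treated estimated or vanishing propensity scores.

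\appendix
\section{Technical proofs for linear estimators}\label{app:A}

The letter $C$ denotes constants that may change from line to line, and $\phi_g(\omega)=\int e^{i\omega x}g(x)dx$. By the symmetry of $Z$,
\begin{equation}\label{eq:Phi}
\E(x+hZ)_+-x_+=\Phi(x,h),\qquad K_h*f-f=\Phi(\cdot,h)*f'',\qquad\int_0^\infty u\,\Phi(u,h)^2du=\kappa h^4 .
\end{equation}
We use the second identity only when $Z$ is bounded or $f$ is smooth.

\subsection{Two lemmas}

Let $f$ satisfy (A3). A \emph{branch} is a connected component of $\{f'\ne0\}$. On a branch, $f$ is positive and strictly monotone. Since $f$ is integrable, the end towards which $f$ increases is finite, and $f'$ vanishes there. For the $j$th branch, let $H_j$ be the value of $f$ at that end, and let $E_j$ and $m_j$ be the integrals of $f(f'')^2$ and $f$ over the branch. Thus $\sum E_j\le I_2$ and $\sum m_j\le1$.

\begin{lemma}\label{le:slope}
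If $x<y$ lie in the same branch, then
\begin{equation}\label{eq:slope}
\big||f'(y)|^{3/2}-|f'(x)|^{3/2}\big|^2\le\frac94\Big|\log\frac{f(y)}{f(x)}\Big|\int_x^yf(f'')^2 .
\end{equation}
On the $j$th branch,
\begin{equation}\label{eq:top}
|f'|^3\le\tfrac94E_j\log(H_j/f).
\end{equation}
Moreover, $\|f\|_\infty\le2I_2^{1/6}$ and $|f(x)-f(y)|\le CI_2^{1/4}|x-y|^{1/2}$ for all real $x,y$.
\end{lemma}

\begin{proof}
The derivative of $|f'|^{3/2}$ has absolute value $\frac32(|f'|/f)^{1/2}f^{1/2}|f''|$. The Cauchy--Schwarz inequality gives \eqref{eq:slope}. Letting one point tend to the top of the branch gives \eqref{eq:top}.

Let $f(x_0)>0$. The component $U$ of $\{f>f(x_0)/2\}$ containing $x_0$ is bounded. Let $H$ be the maximum of $f$ on $U$. Every branch meeting $U$ has $H_j\le H$. Since $\frac94\log2<2$, we get $|f'|^3\le2I_2$ on $U\cap\{f\ge H/2\}$. Hence $f\ge H/2$ on an interval of length $H(2I_2)^{-1/3}$. As $\int f=1$, this gives $f(x_0)\le H\le2I_2^{1/6}$.

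Finally, $|(f^2)'|^3\le18I_2f^3\log(\|f\|_\infty/f)\le CI_2^{3/2}$. So $f^2$ is Lipschitz with constant $CI_2^{1/2}$, which implies the last claim.
\end{proof}

For $h>0$, put
\[
\ell=\log_+\frac1{hI_2^{1/6}},\qquad\sigma(x)=\min\{|f'(x)|,\ f(x)/h\},
\]
and let $S_j$ be the supremum of $\sigma$ on the $j$th branch.

\begin{lemma}\label{le:sum}
We have $\sum_jS_j^3\le I_2(\frac94\ell+3)$.
\end{lemma}

\begin{proof}
If $f>H_j/2$ on the whole branch, then $S_j^3\le2E_j$ by \eqref{eq:top}. Otherwise, \eqref{eq:top} gives
\[
m_j\ge(2E_j)^{-1/3}\int_{H_j/2}^{H_j}y\,dy .
\]
Hence $H_j^2\le4m_jE_j^{1/3}$, and $H_jE_j^{-1/3}\le2(m_j/E_j)^{1/6}$ because $m_j\le1$. At a point where $\sigma^3>2E_j$ we have $f\ge hE_j^{1/3}$, so
\[
\sigma^3\le\frac94E_j\log\frac{2(m_j/E_j)^{1/6}}h\le\frac94E_j\Big(\ell+\log2+\frac{I_2m_j}{6E_j}\Big).
\]
In all cases $S_j^3\le E_j(\frac94\ell+2)+\frac38I_2m_j$. Summing over $j$ proves the lemma.
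\end{proof}

\subsection{Proof of Theorem~\ref{th:bias}, Part 1}

We first let $Z$ be any symmetric variable with $|Z|\le1$, not necessarily with a density. Then $\kappa\le1$. Write $e_g(x)=\E g(x+hZ)-g(x)$.

Fix $N\ge5$ and $0<\eta\le N^{-4}$, and put $A=\frac94\eta^{-5}\log(1/\eta)$. In Steps 1--4, $C$ is an absolute constant. Partition $\R$ into blocks $Q=[l,r]$ of length $d=Nh$, and set
\[
Q^-=[l+2h,r-2h],\qquad M=\max_Qf,\qquad E_Q=\int_Qf(f'')^2,\qquad\mathcal B_Q=\int_{Q^-}fe_f^2 .
\]

\paragraph{Step 1: blocks that give no logarithm.}
Suppose that $\min_Qf\ge\eta M$. By \eqref{eq:Phi}, $|e_f|\le h\int_Q|f''|$ on $Q^-$, and therefore $\mathcal B_Q\le\eta^{-1}N^2h^4E_Q$. Suppose instead that $M^3\le Ad^3E_Q$. Then $\mathcal B_Q\le M^3d\le AN^4h^4E_Q$. Together these blocks contribute at most $C(N,\eta)h^4I_2$. We call all the other blocks \emph{corner blocks}.

\paragraph{Step 2: the shape of $f$ on a corner block.}
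Let $t_0$ minimize $f$ on $Q$, so that $f(t_0)<\eta M$. We say that $Q$ has a \emph{right wall} if $\max_{[t_0,r]}f>2\eta M$.

In that case, let $t_2$ be the first point after $t_0$ at which $f=2\eta M$, and let $t_1$ be the last point before $t_2$ at which $f=\eta M$. The mean value theorem gives $a\in(t_1,t_2)$ with
\[
s:=f'(a)\ge\eta M/d,\qquad f(a)\ge\eta M,\qquad f\le2\eta M\ \text{ on }[t_0,a].
\]
We have $E_Q<M^3/(Ad^3)\le s^3/(A\eta^3)$. As long as $f'$ stays positive to the right of $a$ within $Q$, the values of $f$ lie in $[\eta M,M]$. So \eqref{eq:slope} and the choice of $A$ give $|(f')^{3/2}-s^{3/2}|\le\eta s^{3/2}$. By continuity $f'$ never vanishes on $[a,r]$, and
\begin{equation}\label{eq:wall}
(1-\eta)s\le f'\le(1+\eta)s\quad\text{on }[a,r].
\end{equation}
In particular, $s(r-a)\le2M$ and $|f(t)-s(t-a)_+|\le4\eta M$ on $[t_0,r]$. Also $f(r)\le2\eta M+(1+\eta)sd\le4df'(r)$, so that
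\begin{equation}\label{eq:end}
f(r)\le4d\,\sigma(r).
\end{equation}

Define a left wall, with parameters $a'<t_0$ and $s'$, in the symmetric way. Let
\[
V(t)=s(t-a)_++s'(a'-t)_+,
\]
where the term of an absent wall is omitted. On $Q$ we then have $|f-V|\le4\eta M$ and $0\le V\le2M$.

\paragraph{Step 3: the bias on a corner block.}
Put $\sigma_+=\sigma(r)$ if there is a right wall and $\sigma_+=0$ otherwise. Define $\sigma_-$ in the same way at $l$. The maximum $M$ is attained at the outer end of a wall, so \eqref{eq:end} gives $M\le4d\max(\sigma_+,\sigma_-)$. By Step 2,
\[
fe_f^2\le Ve_V^2+C\eta M^3\quad\text{on }Q^- .
\]
If $a>r-h$, the right wall affects neither $V$ nor $e_V$ on $Q^-$, and we replace $s$ by zero. If $a\le r-h$, then \eqref{eq:wall} gives $f(r)\ge(1-\eta)sh$. In both cases $s\le\sigma_+/(1-\eta)$. We treat $s'$ likewise.

By \eqref{eq:Phi}, $e_V(x)=s\Phi(x-a,h)+s'\Phi(x-a',h)$. Since $\Phi(u,h)$ decreases in $|u|$, this is at most $(s+s')\Phi(x-a,h)$ for $x>a$, and at most $(s+s')\Phi(x-a',h)$ for $x<a'$. Elsewhere $V=0$. Hence
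\[
\int_{Q^-}Ve_V^2\le(s+s')^3\kappa h^4\le4(s^3+s'^3)\kappa h^4 .
\]
Altogether,
\begin{equation}\label{eq:block}
\mathcal B_Q\le(4\kappa+C\eta N^4)\,h^4(\sigma_+^3+\sigma_-^3).
\end{equation}

\paragraph{Step 4: summation.}
The outer end of a right wall lies in an increasing branch. Suppose that two such ends $r<r'$ lie in the same branch. The corner block $Q'$ ending at $r'$ is contained in $[r,r']$, so
\[
f(r)\le\min_{Q'}f<\eta\max_{Q'}f=\eta f(r').
\]
The $j$th branch, if it contains such ends, contains a last one $r^*$. By \eqref{eq:end}, the $k$th end before it satisfies $\sigma\le\eta^kf(r^*)/h\le4N\eta^kS_j$. The sum of $\sigma_+^3$ over this branch is thus at most $(1+C\eta^3N^3)S_j^3$. Left walls and decreasing branches are handled in the same way. Step 1, \eqref{eq:block} and Lemma~\ref{le:sum} now give
\[
\sum_Q\mathcal B_Q\le(9\kappa+C\eta N^4)\,h^4I_2\ell+C(N,\eta)h^4I_2 .
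\]
The average of the left side over all translations of the partition is $(1-4/N)\int fe_f^2$. Taking $N$ large and then $\eta$ small proves the inequality when $|Z|\le1$. By rescaling, it holds for every bounded symmetric $Z$.

\paragraph{Step 5: unbounded kernels.}
Apply the result to a random sign and the bandwidth $|z|h$. For $|z|\ge1$ this gives
\[
\big\|\tfrac12f(\cdot+hz)+\tfrac12f(\cdot-hz)-f\big\|_{L^2(f)}\le Cz^2h^2\{I_2(1+\ell)\}^{1/2}.
\]
Let $t\ge1$. By Minkowski's inequality, replacing $Z$ by $Z1_{\{|Z|\le t\}}$ changes $\|e_f\|_{L^2(f)}$ by at most
\[
Ch^2\{I_2(1+\ell)\}^{1/2}\,\E\big[Z^21_{\{|Z|>t\}}\big].
\]
This truncation does not increase $\kappa$. Choosing $t$ large completes the proof.\qed

\subsection{The extremal densities and proof of Theorem~\ref{th:bias}, Part 2}\label{app:extremal}

Let $\rho\to0$ and $\Lambda=\log(1/\rho)$, and fix $c\in(0,1)$. We say that $f$ has a \emph{corner of slope $s$} if, for some $x_0$,
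\[
f(x_0+x)=s|x|\qquad\text{for }\rho^{1+c}\le|x|\le\rho^{1-c}.
\]
Given weights and bandwidths as in \eqref{eq:Kn}, put
\[
G=\{k:h_k\le\rho\Lambda^2\},\qquad W=\sum_{k\in G}w_k,\qquad\bar h=W^{-1}\sum_{k\in G}w_kh_k .
\]

\begin{lemma}\label{le:corner}
Let the density $f$, which may depend on $\rho$, have a corner of slope $s$. Suppose that $W\to1$, that $\rho/\Lambda\le b\le\rho$, and that $\bar h/b\to u\in[0,\infty]$. Then
\[
\liminf\ \frac1{s^3b^4}\int f\Big(\sum_kw_kK_{h_k}*f-f\Big)^2\ge8\kappa u^4 .
\]
\end{lemma}

\begin{proof}
Take $x_0=0$. Since $f\ge0$, we have $f(t)\ge s|t|-s\rho^{1+c}-s\rho^{c-1}t^2$ for all real $t$. The function $h\mapsto\E|x+hZ|=|x|+2\Phi(x,h)$ is convex. We drop the nonnegative terms with $k\notin G$ and apply Jensen's inequality. For $\rho^{1+c}\le|x|\le\rho\Lambda^2$ this gives
\[
\sum_kw_kK_{h_k}*f(x)-f(x)\ge2sW\Phi(x,\bar h)-(1-W)s|x|-O(s\rho^{1+c}\Lambda^4).
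\]
Put $x=by$ with $y\ne0$ fixed, and divide by $sb$. The right side tends to $2\Phi(y,u)$, which is infinite if $u=\infty$. Also $f(by)=sb|y|$ for small $\rho$. Fatou's lemma gives the lower bound $\int4|y|\Phi(y,u)^2dy=8\kappa u^4$.
\end{proof}

We now construct smooth densities with a steep corner. Choose a smooth function $\theta:\R\to[0,1]$ that has compact support in $(0,\infty)$ and equals $1$ on some interval $[1-c,1+c]$. We can make $\int\theta(\theta')^2$ smaller than any number above $4/9$. Indeed, for small $\alpha$, take $\min\{1,(u^{2/3}-\alpha)_+/(1-2\alpha)\}$ on $(0,2]$, let it decrease linearly to zero on $[2,2+1/\alpha]$, and mollify. Before mollification the integral is at most $\frac49(1-2\alpha)^{-3}+\alpha$.

Define $g_\rho(0)=0$ and
\[
g_\rho(x)=s|x|\,\theta\Big(\frac{\log(1/|x|)}\Lambda\Big),\qquad x\ne0 .
\]
This function is smooth, and it is supported in $|x|\le\rho^{u_0}$ for some $u_0>0$. For $x>0$,
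\[
g_\rho'=s\Big(\theta-\frac{\theta'}\Lambda\Big),\qquad g_\rho''=-\frac s{\Lambda x}\Big(\theta'-\frac{\theta''}\Lambda\Big).
\]
Consequently,
\begin{equation}\label{eq:energy}
\int g_\rho(g_\rho'')^2=\frac{2s^3}\Lambda\int\theta\Big(\theta'-\frac{\theta''}\Lambda\Big)^2 .
\end{equation}
Let $\varphi$ be a fixed $C^\infty$ density supported in $[-2,-1]$. Take $s^3=\beta\Lambda$ with $\beta$ fixed, and set
\[
f^\rho=\Big(1-\int g_\rho\Big)\varphi+g_\rho .
\]
For small $\rho$ this is a smooth density with a corner of slope $s$. As $\rho\to0$, we have $I_1(f^\rho)\to I_1(\varphi)$ and $I_2(f^\rho)\to I_2(\varphi)+2\beta\int\theta(\theta')^2$. Given $\eps>0$, we can therefore choose $\theta$, then a large $\beta$, and then $B$, so that for small $\rho$
\begin{equation}\label{eq:budget}
f^\rho\in\FB,\qquad s^3\ge\tfrac98(1-\eps)\,I_2(f^\rho)\,\Lambda .
\end{equation}
Part 2 of Theorem~\ref{th:bias} follows from \eqref{eq:budget} and Lemma~\ref{le:corner}, applied with a single weight equal to one and $h=b=\rho$.\qed

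\subsection{Proof of Proposition~\ref{pr:powers}}

The case $a=0$ is the classical bound $\|K_h*f-f\|_2\le\frac12\mu_2h^2\|f''\|_2$, which follows from \eqref{eq:Phi}. Let $a>0$, and put $F=f+\eps$ with $\eps>0$. Integrating $(F^{a-1}(F')^3)'$ over $\R$ and applying the Cauchy--Schwarz inequality gives
\[
\int F^{a-2}(F')^4\le\frac9{(a-1)^2}\int F^a(F'')^2 .
\]
This is a case of the inequalities of \citet{Kal12}. With $q=1+a/2$, it implies
\[
\|(F^q)''\|_2^2+\|(F^{q/2})'\|_4^4\le C_a\int F^a(F'')^2 .
\]
For $x,y>0$ we have $0\le y^q-x^q-qx^{q-1}(y-x)\le C_a(y^{q/2}-x^{q/2})^2$. Indeed, the ratio of the last two expressions is a bounded function of $y/x$. Therefore
\[
qF^{q-1}|K_h*F-F|\le|K_h*F^q-F^q|+C_a\,\E\big(F^{q/2}(\cdot+hZ)-F^{q/2}\big)^2 .
\]
By Minkowski's inequality, the $L^2$ norm of the right side is at most
\[
C_a\mu_2h^2\big\{\|(F^q)''\|_2+\|(F^{q/2})'\|_4^2\big\}.
\]
Letting $\eps\to0$ proves the proposition.\qed

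\subsection{Proofs of Theorem~\ref{th:kernel} and Corollary~\ref{co:tuning}}

For an even kernel $S$ and a set $D$, let
\begin{equation}\label{eq:var}
v_S(h,D)=\int_Df(x)\,\E\Big[\frac{\delta_1S_h(x-X_1)}{p(X_1)}\Big]^2dx=\frac1h\int\frac{f(t)}{p(t)}\int S(z)^2(f1_D)(t+hz)\,dz\,dt .
\end{equation}
By Lemma~\ref{le:slope}, $h\,v_K(h,\R)\to R(K)J$ as $h\to0$, uniformly on $\FB$. We also use the identity
\begin{equation}\label{eq:min}
\min_{h>0}\,(\alpha h^4+\alpha'/h)=\tfrac54(4\alpha)^{1/5}(\alpha')^{4/5}.
\end{equation}

\paragraph{Part 1.}
For the stated bandwidth, $\log(1/h)\sim\frac15\log n$. Theorem~\ref{th:bias} bounds the risk by
\[
(1+o(1))\Big\{\frac95\kappa I_2h^4\log n+\frac{R(K)J}{nh}\Big\},
\]
and the stated bandwidth minimizes the expression in braces. Now apply \eqref{eq:min}.

\paragraph{A lower bound at any corner.}
Let $\rho=n^{-1/5}$. Let $f\in\FB$, which may depend on $n$, have a corner of slope $s$ with $1\le s^3=O(\Lambda)$. We claim that
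\begin{equation}\label{eq:claim}
\inf_{\widehat f\in\mathcal K_n}\MW_f[\widehat f]\ge(1-o(1))\,\tfrac54(32\kappa s^3)^{1/5}\{R(K)J/n\}^{4/5}.
\end{equation}
Put $b=(ns^3)^{-1/5}$ and $\tau=s^3b^4=1/(nb)$. Then $\rho/\Lambda\le b\le\rho$ for large $n$, and $\tau=O(\rho^4\Lambda^{1/5})$. It suffices to consider a subsequence of estimators whose risk is $O(\tau)$.

We first show that $W\to1$. Under (A1), $1-\phi_K(\omega)\ge c_1\min(1,\omega^2)$ for some $c_1>0$. Since $|\phi_f|\le1$ and $I_1\ge1/B$, we have $\frac1{2\pi}\int_{|\omega|>1/B}|\phi_f|^2\ge1/(2B)$. Plancherel's identity then gives
\[
\int f(f-K_h*f)\ge c_2\min(1,h^2),
\]
where $c_2>0$ depends only on $K$ and $B$. On the other hand, $\int f(f-\E\widehat f)\le\MW_f[\widehat f]^{1/2}$ by the Cauchy--Schwarz inequality. Hence
\[
1-\sum_kw_k+\sum_kw_k\min(1,h_k^2)=O(\rho^2\Lambda^{1/10}),
\]
which implies $W\to1$.

Next, the weighted integrated variance is at least $\sum_{k\in G}w_k^2\{v_K(h_k,\R)-\|f\|_\infty^2\}$. By the Cauchy--Schwarz and Jensen inequalities, this is at least
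\[
(1-o(1))\frac{R(K)J}n\Big(\sum_{k\in G}w_kh_k^{-1/2}\Big)^2\ge(1-o(1))\frac{R(K)J}{n\bar h}.
\]
Pass to a further subsequence on which $\bar h/b\to u\in[0,\infty]$ and $J\to J_0$. Lemma~\ref{le:corner} gives
\[
\liminf\MW_f[\widehat f]/\tau\ge8\kappa u^4+R(K)J_0/u .
\]
Together with \eqref{eq:min}, this proves \eqref{eq:claim}.

\paragraph{Part 2.}
Apply \eqref{eq:claim} to $f^\rho$. By \eqref{eq:budget}, $32\kappa s^3\ge(1-\eps)\frac{36}5\kappa I_2\log n$, and $\eps$ is arbitrary.

\paragraph{Part 3.}
Let $g_j$ be the function $g_\rho$ with $\rho_j=n_j^{-1/5}$ and $s_j^3=j^{-2}\log(1/\rho_j)$. Let $n_j$ increase so fast that $s_j\to\infty$ and $m=\sum_j\int g_j<1$. The density
\[
f=(1-m)\varphi+\sum_{j\ge1}g_j(\cdot-2j)
\]
is $C^\infty$, and its summands have disjoint supports. By \eqref{eq:energy}, $I_2(f)\le I_2(\varphi)+C\sum j^{-2}<\infty$. Applying \eqref{eq:claim} along $(n_j)$ proves Part 3.\qed

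\paragraph{Proof of Corollary~\ref{co:tuning}.}
Here $w_k=1/n$ and $h_k\asymp k^{-1/5}$, and the variance is $O(n^{-4/5})$. By Theorem~\ref{th:bias} and Minkowski's inequality, the $L^2(f)$ norm of the bias is at most
\[
\frac Cn\sum_{k\le n}k^{-2/5}\sqrt{\log(k+1)}=O\big(n^{-2/5}\sqrt{\log n}\big).
\]
For the lower bound take $f=f^\rho$ and $b=\rho=n^{-1/5}$. Then $W\to1$ and $\bar h\ge h_n\asymp\rho$. Lemma~\ref{le:corner} shows that the squared bias is at least a constant times $s^3\rho^4\asymp n^{-4/5}\log n$.\qed

\subsection{Proof of Theorem~\ref{th:linear}}

The upper bound follows from Theorem~\ref{th:bias} and \eqref{eq:var}, with the normal kernel and $h=(n\log n)^{-1/5}$.

For the lower bound, let $\rho=n^{-1/5}$, $s^3=\Lambda$, $g=g_\rho$ and $b=(ns^3)^{-1/5}$. Let $U=[-2,2]$, and let $\varphi_1$ be a smooth compactly supported density with $\varphi_1\ge1/5$ on $U$. For large $B$ and $n$, the class $\FB$ contains $\varphi_1$ and all the densities
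\[
f_z=\Big(1-\int g\Big)\varphi+g(\cdot-z),\qquad-\tfrac12\le z\le\tfrac32 .
\]
These are supported in $U$. Let $\widehat f\in\mathcal L_n$ have maximal risk $\mathcal R<\infty$ on $\FB$, and put
\[
L(x,t)=\sum_k\E\big[L_k(x,X_k,\delta_k)\mid T_k=t\big].
\]
Then $\E_f\widehat f(x)=\int L(x,t)f(t)dt$. Conditioning and the Cauchy--Schwarz inequality give $\operatorname{Var}\widehat f(x)\ge n^{-1}\operatorname{Var}L(x,T_1)$. Apply this under $\varphi_1$, and write $L^0(x,t)=L(x,t)-\int L(x,y)\varphi_1(y)dy$. We obtain
\begin{equation}\label{eq:HS}
\int_U\int_U(L^0)^2\le25\,n\mathcal R .
\end{equation}

Let $D(t)=g(t+b)-2g(t)+g(t-b)$. Then $\int D=0$ and $f_{z-b}-2f_z+f_{z+b}=D(\cdot-z)$. The bounds $|g'|\le Cs$ and $|g''(t)|\le Cs/|t|$ give $|D(t)|\le Csb\min(1,b/|t|)$. Hence $\|D\|_2\le Csb^{3/2}$.

On $I=[b/4,b/2]$ we have $D(t)=2s(b-t)\ge sb$. For $z\in[0,1]$, each of $f_{z-b}$, $f_z$ and $f_{z+b}$ is at least $sb/4$ on $z+I$. By the Cauchy--Schwarz inequality, each of the three biases therefore has an integral over $z+I$ of absolute value at most $(\mathcal R/s)^{1/2}$. Taking their second difference gives
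\[
\frac{sb^2}4\le4\Big(\frac{\mathcal R}s\Big)^{1/2}+\int_{z+I}\int_U|L^0(x,t)|\,|D(t-z)|\,dt\,dx .
\]
Integrate over $z\in[0,1]$. The last term becomes at most
\[
\int_U\int_U|L^0(x,t)|\,\Psi(t-x)\,dt\,dx,\qquad\Psi(t)=\int_I|D(t+y)|\,dy,
\]
and $\|\Psi\|_2\le b\|D\|_2/4$. By \eqref{eq:HS},
\[
sb^2\le C(\mathcal R/s)^{1/2}+C(n\mathcal R)^{1/2}sb^{5/2}.
\]
It follows that $C\mathcal R\ge\min\{s^3b^4,1/(nb)\}=\Lambda^{1/5}n^{-4/5}$.\qed

\section{Results for nonlinear estimators}\label{app:B}

Let $\lambda=\log n$, $D_+=\{f>\lambda^{-2}/2\}$ and $D_-=\{f\le2\lambda^{-2}\}$. All upper bounds below are uniform on $\FB$. By \eqref{eq:var},
\begin{equation}\label{eq:low}
v_K(h,D_-)\le C\lambda^{-2}/h .
\end{equation}

\begin{lemma}\label{le:bulk}
Let $S$ and $\Gamma$ be even functions supported in $[-\lambda,\lambda]$, with $S\in L^2$, $\|\Gamma\|_1=O(1)$ and $S_h*f-f=h^2\,\Gamma_h*f''$. Uniformly in $h\le n^{-1/20}$,
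\[
\int_{D_+}f(S_h*f-f)^2\le(\|\phi_\Gamma\|_\infty+o(1))^2h^4I_2,\qquad v_S(h,D_+)\le(1+o(1))\frac{R(S)J}h .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:slope}, $f(t)/f(x)=1+o(1)$ uniformly for $x\in D_+$ and $|t-x|\le\lambda h$. The second bound follows from \eqref{eq:var}. For the first, put $q=f^{1/2}f''$, so that $\|q\|_2^2=I_2$. On $D_+$,
\[
|f^{1/2}\,(\Gamma_h*f'')|\le|\Gamma_h*q|+o(1)\,|\Gamma_h|*|q| .
\]
Apply Plancherel's identity to the first term and Young's inequality to the second.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pinsker}, Part 1}

\paragraph{The kernel.}
We truncate Pinsker's kernel $S^0$, which is defined by $\phi_{S^0}(\omega)=(1-\omega^2)_+$ and has $R(S^0)=8/(15\pi)$. Let $\Gamma^0$ have Fourier transform $\min(1,\omega^{-2})$. This transform lies in $H^1(\R)$, so $\Gamma^0\in L^1$. Also $\Gamma^0$ and $(\Gamma^0)'$ lie in $L^2$, and $S^0=\delta_0+(\Gamma^0)''$, where $\delta_0$ is the Dirac mass.

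Let $\chi$ be smooth, even, positive definite and supported in $[-1,1]$, with $\chi(0)=1$. Put $\chi^\lambda=\chi(\cdot/\lambda)$, $\Gamma=\Gamma^0\chi^\lambda$ and
\[
S=\delta_0+\Gamma''=S^0\chi^\lambda+2(\Gamma^0)'(\chi^\lambda)'+\Gamma^0(\chi^\lambda)'' .
\]
Then $R(S)\to8/(15\pi)$. Since $\phi_\Gamma$ is an average of translates of $\phi_{\Gamma^0}$, we have $\|\phi_\Gamma\|_\infty\le1$. Lemma~\ref{le:bulk} applies to this pair.

\paragraph{The estimator.}
Split the sample into parts of sizes $m$, $m$ and $n-2m$, where $m=\lfloor n/\lambda\rfloor$. We form the following Horvitz--Thompson estimators.
\begin{itemize}
\item From the first part, $\widehat w$ uses the normal kernel and the bandwidth $\lambda^{-8}$. Put $\widehat D=\{\widehat w>\lambda^{-2}\}$.
\item From the third part, $g_0$ uses the normal kernel and the bandwidth $n^{-1/5}/\lambda$.
\item From the third part, $g_h$ uses the kernel $S$ and a bandwidth $h\in\mathcal H=\{n^{-1/5}e^{j/\lambda}:j\in\mathbb Z,\ |j|\le\lambda\log\lambda\}$.
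\end{itemize}
The second part is used for hold-out selection. Let $\widehat h\in\mathcal H$ minimize
\[
\int_{\widehat D}\widehat w\,g_h^2-\frac2m\sum_{i=m+1}^{2m}\frac{\delta_i}{p(X_i)}\,(1_{\widehat D}\,\widehat w\,g_h)(X_i).
\]
Set $f_n^*=g_{\widehat h}$ on $\widehat D$ and $f_n^*=g_0$ elsewhere.

\paragraph{The pilot estimate.}
Lemma~\ref{le:slope} gives $\|\E\widehat w-f\|_\infty=O(\lambda^{-4})$. Fourier inversion and Minkowski's inequality give $\E\|\widehat w-\E\widehat w\|_\infty^2\le C\lambda^{16}/m$. So the event $\Omega=\{\|\widehat w-f\|_\infty\le\lambda^{-3}\}$ satisfies $\mathbb P(\Omega^c)=O(\lambda^{23}/n)$.

The $O(\lambda^2)$ estimators built from the third part are independent of $\Omega$. Each has risk $O(\lambda)$, because $\|S\|_1^2\le2\lambda R(S)$. Hence $\Omega^c$ contributes $o(n^{-4/5})$ to the risk.

On $\Omega$ we have $\widehat D\subset D_+$ and $\widehat D^c\subset D_-$, and $\widehat w/f=1+o(1)$ on $\widehat D$. Theorem~\ref{th:bias} and \eqref{eq:low} give
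\[
\E\int_{D_-}f(g_0-f)^2=O(n^{-4/5}\lambda^{-3})+O(n^{-4/5}\lambda^{-1})=o(n^{-4/5}).
\]

\paragraph{The selected bandwidth.}
Condition on the first and third parts, and work on $\Omega$. Write $\|g\|_*^2=\int_{\widehat D}\widehat wg^2$. The criterion equals $\|g_h-f\|_*^2-\|f\|_*^2-2\nu(g_h)$, where $\nu$ is a centred linear functional with $\E\nu(g)^2\le C\|g\|_*^2/m$. Fix $h\in\mathcal H$ and let
\[
\xi=\max_{h'\in\mathcal H}\frac{|\nu(g_{h'}-g_h)|}{\|g_{h'}-g_h\|_*},
\]
with $0/0=0$. Then $\E\xi^2\le C|\mathcal H|/m=O(\lambda^3/n)$. The definition of $\widehat h$ gives
\[
\|g_{\widehat h}-f\|_*^2-\|g_h-f\|_*^2\le2\xi\big(\|g_{\widehat h}-f\|_*+\|g_h-f\|_*\big),
\]
and so $\|g_{\widehat h}-f\|_*\le\|g_h-f\|_*+2\xi$. By Lemma~\ref{le:bulk}, it follows that
\[
\MW_f[f_n^*]\le(1+o(1))\min_{h\in\mathcal H}\Big\{h^4I_2+\frac8{15\pi}\frac J{nh}\Big\}+o(n^{-4/5}).
\]
The grid contains a point within a factor $1+o(1)$ of the minimizer over $h>0$. By \eqref{eq:min}, that minimum is $C_{\rm P}\,r_n(f)$.\qed

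\subsection{Proof of Theorem~\ref{th:pinsker}, Part 2}

In view of Part 1, only the lower bound is needed. We follow Pinsker's choice of prior variances and use the van Trees inequality \citep{Gil95} in the following form. Suppose that a smooth one-parameter model has Fisher information at most $\mathcal I$, and that the prior has a smooth compactly supported density with Fisher information $\mathcal I_0$. Then the Bayes quadratic risk for an affine function of the parameter with slope $\alpha$ is at least $\alpha^2/(\mathcal I+\mathcal I_0)$.

Fix a small $\eps>0$. Choose a compact interval on which $\bar p/(1+\eps)\le p\le\bar p$ for some $\bar p\le1$. Choose a smooth density $\varphi$ supported in it, with $\varphi\le a$ everywhere and $\varphi=a$ on a subinterval of length $d\ge(1-\eps)/a$. After a translation, this subinterval is $[0,d]$. For densities with the same support, the sample can be simulated from a sample with constant propensity $\bar p$ by deleting observations at random. It therefore suffices to bound the Bayes risk in the latter experiment.

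Let $e_j(x)=(2/d)^{1/2}\cos(\pi jx/d)$ on $[0,d]$. Take $\chi\in C_c^\infty(0,d)$ with $0\le\chi\le1$ and $\int\chi\ge(1-\eps)d$. Put
\[
\psi_j=\chi\,(e_j-c_j),\qquad c_j=\int\chi e_j\Big/\int\chi .
\]
Then $\int\psi_j=0$, and $c_j$ decreases faster than any power of $j$. As $j\to\infty$,
\[
\langle\psi_j,e_j\rangle\ge1-\eps-o(1),\qquad\|\psi_j\|_2^2\le1+o(1),\qquad\|\psi_j''\|_2^2\le(1+o(1))(\pi j/d)^4 .
\]
Moreover, $\|\sum\vartheta_j\psi_j\|_{H^i}^2\le C\sum j^{2i}\vartheta_j^2$ for $i=1,2$.

Let $v=a/(n\bar p)$ and $k=\lfloor tn^{1/5}\rfloor$, with $t$ fixed. Consider the random density
\[
f=\varphi+\sum_{\sqrt k\le j<k}\vartheta_j\psi_j,\qquad\vartheta_j=\sigma_j\zeta_j,\qquad\sigma_j^2=v\Big(\frac{k^2}{j^2}-1\Big).
\]
The $\zeta_j$ are independent and centred. They have a common smooth compactly supported density, with variance at most $1$ and Fisher information at most $1+\eps$.

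Since $\sum j^2\sigma_j^2\to0$ and $\sum j^4\sigma_j^2\sim\frac2{15}vk^5=O(1)$, the following holds for all values of the $\zeta_j$. We have $\|f-\varphi\|_\infty=o(1)$, the density $f$ belongs to a fixed class $\FB$, and $J\le(1+\eps+o(1))a/\bar p$. If $t$ is large enough, then for large $n$
\[
\E I_2\le I_2(\varphi)+(1+o(1))\,a\Big(\frac\pi d\Big)^4\frac2{15}vk^5\le(1+\eps)\frac2{15}\Big(\frac\pi d\Big)^4\frac{a^2t^5}{\bar p}.
\]

The Fisher information of the sample for $\vartheta_j$ is $n\bar p\int\psi_j^2/f\le(1+o(1))/v$. By Bessel's inequality, the loss is at least $(a-o(1))\sum_j\langle\widehat f-f,e_j\rangle^2$. Apply the van Trees inequality to each term, conditionally on the other coefficients. For large $n$,
\[
\E\,\MW_f[\widehat f]\ge(1-C\eps)\,a\sum_j\frac{v\sigma_j^2}{v+\sigma_j^2}\ge(1-C'\eps)\,\frac23\,\frac{a^2t}{\bar p}\,n^{-4/5},
\]
where $C$ and $C'$ are absolute constants. Jensen's inequality gives $\E I_2^{1/5}\le(\E I_2)^{1/5}$. Therefore
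\[
\sup_{f\in\FB}\frac{\MW_f[\widehat f]}{r_n(f)}\ge\frac{\E\,\MW_f[\widehat f]}{\E\,r_n(f)}\ge(1-C''\eps)\,\frac23\Big(\frac{15}2\Big)^{1/5}\Big(\frac{ad}\pi\Big)^{4/5}.
\]
Since $ad\ge1-\eps$ and $\frac23(\frac{15}2)^{1/5}\pi^{-4/5}=C_{\rm P}$, letting $\eps\to0$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{pr:rec}}

The summands of both recursions are bounded by $Cn^{1/5}\lambda$. By Lemma~\ref{le:slope}, $\|\E f_n^{(2)}-f\|_\infty=o(\lambda^{-2})$. Hoeffding's inequality then gives
\[
\sup_x\mathbb P\big(|f_n^{(2)}(x)-f(x)|\ge\lambda^{-2}/2\big)\le2\exp(-n^{3/5}\lambda^{-6}/C).
\]
Consequently,
\[
\MW_f[f_n^\circ]\le\E\int_{D_+}f\,(f_n^{(1)}-f)^2+\E\int_{D_-}f\,(f_n^{(2)}-f)^2+o(n^{-4/5}).
\]
In the second term, the squared bias is $O(n^{-4/5}\lambda^{-3})$ by Theorem~\ref{th:bias} and Minkowski's inequality. The variance is $O(n^{-4/5}\lambda^{-1})$ by \eqref{eq:low}.

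In the first term, the indices $k<\sqrt n$ contribute $O(n^{-1/2})$ to the norm of the bias and $O(n^{-7/5})$ to the variance. For the other indices apply Lemma~\ref{le:bulk} with $S=K$ and $\Gamma=\Phi(\cdot,1)$, for which $\|\phi_\Gamma\|_\infty=\mu_2/2$. We have $n^{-1}\sum h_k^2\sim\frac53h_n^2$ and $n^{-1}\sum h_k^{-1}\sim\frac56h_n^{-1}$. The first term is therefore at most
\[
(1+o(1))\Big\{\frac{25}{36}\mu_2^2I_2h_n^4+\frac56\frac{R(K)J}{nh_n}\Big\}.
\]
Substituting \eqref{eq:tuning} gives the result.\qed

\begin{thebibliography}{99}

\bibitem[Cline and Hart(1991)]{Cli91}
Cline, D.~B.~H. and Hart, J.~D. (1991). Kernel estimation of densities with discontinuities or discontinuous derivatives. \textit{Statistics}, \textbf{22}, 69--84.

\bibitem[Donoho et al.(1996)]{Don96}
Donoho, D.~L., Johnstone, I.~M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. \textit{Ann. Statist.}, \textbf{24}, 508--539.

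\bibitem[Dubnicka(2009)]{Dub09}
Dubnicka, S.~R. (2009). Kernel density estimation with missing data and auxiliary variables. \textit{Aust. N. Z. J. Stat.}, \textbf{51}, 247--270.

\bibitem[Efromovich(2004)]{Efr04}
Efromovich, S. (2004). Density estimation for biased data. \textit{Ann. Statist.}, \textbf{32}, 1137--1161.

\bibitem[Efromovich and Pinsker(1982)]{Efr82}
Efromovich, S. and Pinsker, M.~S. (1982). Estimation of square-integrable probability density of a random variable. \textit{Probl. Inf. Transm.}, \textbf{18}, 175--189.

\bibitem[Gill and Levit(1995)]{Gil95}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli}, \textbf{1}, 59--79.

\bibitem[Golubev(1992)]{Gol92}
Golubev, G.~K. (1992). Nonparametric estimation of smooth probability densities in $L_2$. \textit{Probl. Inf. Transm.}, \textbf{28}, 44--54.

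\bibitem[Hjort and Ushakov(2026)]{Hjo26}
Hjort, N.~L. and Ushakov, N.~G. (2026). Upper bounds for the I-MSE and max-MSE of kernel density estimators. arXiv:2602.20815.

\bibitem[Horvitz and Thompson(1952)]{Hor52}
Horvitz, D.~G. and Thompson, D.~J. (1952). A generalization of sampling without replacement from a finite universe. \textit{J. Amer. Statist. Assoc.}, \textbf{47}, 663--685.

\bibitem[Kabgani and Lotfian(2026)]{Kab26}
Kabgani, A. and Lotfian, E. (2026). Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation. arXiv:2605.20550.

\bibitem[Ka{\l}amajska and Peszek(2012)]{Kal12}
Ka{\l}amajska, A. and Peszek, J. (2012). On some nonlinear extensions of the Gagliardo--Nirenberg inequality with applications to nonlinear eigenvalue problems. \textit{Asymptot. Anal.}, \textbf{77}, 169--196.

\bibitem[Mokkadem et al.(2009)]{Mok09}
Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. \textit{J. Statist. Plann. Inference}, \textbf{139}, 2459--2478.

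\bibitem[Moser(1971)]{Mos71}
Moser, J. (1971). A sharp form of an inequality by N.~Trudinger. \textit{Indiana Univ. Math. J.}, \textbf{20}, 1077--1092.

\bibitem[Parzen(1962)]{Par62}
Parzen, E. (1962). On estimation of a probability density function and mode. \textit{Ann. Math. Statist.}, \textbf{33}, 1065--1076.

\bibitem[Patschkowski and Rohde(2016)]{Pat16}
Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. \textit{Ann. Statist.}, \textbf{44}, 255--287.

\bibitem[Pinsker(1980)]{Pin80}
Pinsker, M.~S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \textit{Probl. Inf. Transm.}, \textbf{16}, 120--133.

\bibitem[Rosenblatt(1956)]{Ros56}
Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. \textit{Ann. Math. Statist.}, \textbf{27}, 832--837.

\bibitem[Slaoui(2014)]{Sla14}
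Slaoui, Y. (2014). Bandwidth selection for recursive kernel density estimators defined by stochastic approximation method. \textit{J. Probab. Stat.}, \textbf{2014}, ID 739640.

\bibitem[Slaoui(2016)]{Sla16}
Slaoui, Y. (2016). Recursive kernel density estimators under missing data. arXiv:1606.06988.

\bibitem[Tsybakov(2009)]{Tsy09}
Tsybakov, A.~B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[van Eeden(1985)]{Van85}
van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous. \textit{Ann. Inst. Statist. Math.}, \textbf{37}, 461--472.

\bibitem[Wolverton and Wagner(1969)]{Wol69}
Wolverton, C.~T. and Wagner, T.~J. (1969). Asymptotically optimal discriminant functions for pattern classification. \textit{IEEE Trans. Inform. Theory}, \textbf{15}, 258--265.

\end{thebibliography}
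\end{document}
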